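# The Fixpoint Algorithm for Consistent Query Answering on Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueira, Padmanabha, Segoufin and Sirangelo introduced fixpoint algorithms $\mathrm{Cert}_k$ that under-approximate the certainty of a Boolean conjunctive query under primary keys, and studied the *queries* for which they are exact. We ask on which *databases* they are exact for every query, and answer this when the Gaifman graph ranges over a minor-closed class.

The expected answer, bounded treewidth, is wrong. A *sibling tree* is a complete ordered tree with additional edges between consecutive siblings. We prove that every query is solved by some $\mathrm{Cert}_k$ on a minor-closed class if and only if the class excludes a sibling tree. Thus the method works on forests and on bounded pathwidth, but not on outerplanar graphs. For a fixed query and databases of fixed treewidth with $n$ facts, $k=O(\log n)$ suffices. This is optimal already at treewidth 5, for a self-join-free query with two atoms. We also exhibit a query whose certainty, over all databases, is in LogSpace and definable in fixpoint logic, but is computed by no $\mathrm{Cert}_k$.

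## 1. Introduction

A database that violates its primary keys can be repaired by keeping one fact from each *block*, that is, from each maximal group of facts with the same relation and key. A Boolean query is *certain* if it holds in every repair [ABC99]. Testing certainty can be coNP-complete, even for the query [FM07]
$$q_3 = R_1(\underline{x}\,y)\wedge R_2(\underline{z}\,y).$$

Figueira, Padmanabha, Segoufin and Sirangelo [FPSS25] proposed one polynomial time procedure for all conjunctive queries. Their algorithm $\mathrm{Cert}_k$ derives sets of at most $k$ facts whose presence in a repair guarantees the query, and accepts when it derives the empty set. It has no false positives. For suitable $k$ it has no false negatives either, provided the query is on the tractable side of the dichotomy for self-join-free queries [KW17] or for path queries [KOW21].

Tractability can also come from the data. A repair is a set of facts, so by Courcelle's theorem [Cou90] the certainty of any fixed query is decidable in linear time on databases of bounded treewidth. Since $\mathrm{Cert}_k$ is a form of local consistency, one expects it to exploit such structure as well. This leads to our question.

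> Which shapes of databases guarantee that the algorithm is exact, whatever the query?

### 1.1. Contributions

The shape of a database is its Gaifman graph. Say that a query $q$ is *solved on* a class $\mathcal C$ of graphs if there is a $k$ such that $\mathrm{Cert}_k(q)$ computes the certainty of $q$ on all databases whose Gaifman graph is in $\mathcal C$.

For $N\ge1$ and $h\ge0$, the *sibling tree* $T_{N,h}$ is the complete ordered $N$-ary tree of height $h$, with an edge added between any two consecutive children of a node. Thus $T_{N,0}$ is a single vertex and $T_{N,1}$ is a fan. These are the graphs of the child and next-sibling relations of complete document trees. They are outerplanar, hence of treewidth at most 2.

**Theorem 1.1.** *There is a Boolean conjunctive query $q_6$ such that, for every minor-closed class $\mathcal C$ of graphs, the following are equivalent.*

1. *Every Boolean conjunctive query, under any primary keys, is solved on $\mathcal C$.*
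2. *The query $q_6$ is solved on $\mathcal C$.*
3. *Some sibling tree does not belong to $\mathcal C$.*

Condition (3) holds for forests, for cacti, and for the classes defined by bounding the pathwidth or the feedback vertex number. It fails for outerplanar graphs. Our second result measures by how much the algorithm misses bounded treewidth.

**Theorem 1.2.**

1. *For every Boolean conjunctive query $q$ and every $w$, there is a constant $\gamma$ such that $\mathrm{Cert}_k(q)$ is exact on databases of treewidth at most $w$ with $n\ge2$ facts whenever $k\ge\gamma\log n$.*
2. *For every $k$ there is a database of treewidth at most 5, with at most $5\cdot6^{k+1}$ facts, for which $q_3$ is certain and which $\mathrm{Cert}_k(q_3)$ rejects.*

The tractable query $q_4$ on which the algorithm fails in [FPSS25] encodes bipartite matching. One could therefore hope that the algorithm at least captures the cases definable in fixpoint logic. It does not.

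**Theorem 1.3.** *Over all databases, the certainty of $q_6$ is in LogSpace and is definable in least fixpoint logic, without order or counting. It is not computed by $\mathrm{Cert}_k(q_6)$ for any $k$.*

The lower bounds exploit the fact that the algorithm can record the presence of a fact in a repair, but cannot record that no fact of the repair mentions a given element. To obtain information about an element, it may have to solve a whole subproblem while remembering the outcome of another. We nest such subproblems.

The upper bound of Theorem 1.1 is an induction on the height of the excluded tree. Near a small separator, we reduce the database to pieces that exclude a tree of smaller height. These are handled by induction, and the remaining pieces are too far from the separator to interact across it.

### 1.2. Related work

Earlier results on the exactness of $\mathrm{Cert}_k$ restrict the query. They cover self-join-free and path queries [FPSS25] and two-atom queries [PSS24]. To our knowledge, restrictions on the Gaifman graph have not been considered.

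Finding a repair that falsifies a query is a constraint satisfaction problem whose variables are the blocks. Local consistency decides such a problem when its *constraint graph* has bounded treewidth [DKV02]; see [ABD07] for a converse. Suppose that one atom of the query contains all key variables, as in the queries $q_4$ and $q_5$ behind the lower bounds of [FPSS25]. Replacing each bag by the blocks whose key it contains then turns a tree decomposition of the database into one of the constraint graph. So those two queries are solved on bounded treewidth. For $q_3$, however, a single element can create a large complete bipartite subgraph in the constraint graph.

Hankala et al. [HHMM24] give algorithms for certainty parameterised by the treewidth of graphs built from the database, the constraints and the query. They use dynamic programming and Courcelle's theorem rather than $\mathrm{Cert}_k$. Databases for $q_3$ encode CNF formulas, so Theorem 1.2 is also related to resolution under bounded incidence treewidth [CR19, CL26]. Resolution branches on variables, whereas $\mathrm{Cert}_k(q_3)$ branches only on clauses.

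We borrow several tools. The game in Section 3 is the usual pebble game for local consistency (see [DKV02]), and Lemma 3.2 is a standard composition argument. The chains of Section 4 are a variant of the rich minor models of Hodor, La, Micek and Rambaud [HLMR25]. The simulation of a consistent relation by two atoms, used in $q_6$, appears in [KW17].

## 2. Preliminaries

We follow [FPSS25]. Each relation symbol of a finite signature has a primary key, whose positions we underline. A *database* $D$ is a finite set of facts, and $\mathrm{adom}(D)$ is the set of its elements. By the *key* of a block we mean the set of elements in its key positions. A set of facts is *consistent* if it has at most one fact from each block. A *repair* has exactly one.

A *query* is a Boolean conjunctive query without constants. A property of sets of facts is *certain* for $D$ if every repair of $D$ has it.

The family $\Delta_k(q,D)$ is the least family of subsets of $D$ of size at most $k$ that contains such a set $S$ whenever

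- $S\models q$, or
- there is a block $B$ such that, for each $u\in B$, some subset of $S\cup\{u\}$ is in $\Delta_k(q,D)$.

The algorithm $\mathrm{Cert}_k(q)$ accepts $D$ if $\emptyset\in\Delta_k(q,D)$. Acceptance implies that $q$ is certain, and is preserved when $k$ increases [FPSS25, Section 3].

The *Gaifman graph* $G(D)$ has vertex set $\mathrm{adom}(D)$, with an edge between distinct elements that occur in a common fact. The treewidth of $D$ is that of $G(D)$. The elements of a fact form a clique, and so lie in a common bag of any tree decomposition. We use three standard facts.

- **(G1)** For each planar graph $T$, the graphs with no $T$ minor have bounded treewidth [RS86].
- **(G2)** Given a tree decomposition and a family of pairwise intersecting connected vertex sets, some bag meets every set of the family.
- **(G3)** Given a tree decomposition of $G$ and a finite list of cliques, there is a bag $X$ such that each component of $G-X$ meets at most half of the listed cliques.

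## 3. The algorithm as a game

Prover and Delayer play on a database $D$. A *position* is a consistent subset of $D$, initially empty. At each move Prover either forgets some facts, or *asks* a block not represented in the position. In the second case Delayer adds a fact of that block.

Prover *forces* a property *with $k$ facts* if she has a strategy that always reaches a position with this property after finitely many moves, using only positions of size at most $k$.

**Lemma 3.1.** *If Prover forces $q$ in $D$ with $k$ facts, then $\mathrm{Cert}_k(q)$ accepts $D$.*

*Proof.* The tree of plays is finite by König's lemma. We show, starting from the leaves, that each position in it has a subset in $\Delta_k(q,D)$. The leaves satisfy $q$, and forgetting moves are immediate. If Prover asks $B$ at a position, then $B$ witnesses that this position is in $\Delta_k(q,D)$. The root is $\emptyset$. ∎

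For a position $P$, let $D|P$ be obtained from $D$ by reducing each block represented in $P$ to its fact in $P$. Suppose Prover holds $P$, and let $E$ be a union of blocks of $D|P$. She can then run any strategy for $E$ without forgetting $P$, at an extra cost of $|P|$ facts. She simply answers from $P$ the questions about reduced blocks. We use this observation freely.

In such subgames Prover will pursue goals other than the query. Fix a query $q$ with $s$ atoms. For a set $X$ of elements and finite sets of facts $F,F'$, write
$$F\preceq_X F'$$
if every subset of $F$ with at most $s$ facts has a homomorphism to $F'$ that fixes its elements in $X$. This is a preorder, and $F\subseteq F'$ implies $F\preceq_XF'$.

An *$X$-goal* is a property $Q$ of finite sets of facts such that $F\models Q$ and $F\preceq_XF'$ imply $F'\models Q$. The query $q$ is an $X$-goal for every $X$.

For a second example, call $F$ a *summary of $E$ over $X$* if $r\preceq_XF$ for some repair $r$ of $E$. Being such a summary is an $X$-goal, and it is certain for $E$.

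If $|X|\le a$, the sets of at most $s$ facts fall into boundedly many classes up to renaming of the elements outside $X$. Let $c(a)$ bound the number of these classes.

**Lemma 3.2.** *Let $|X|\le a$.*

1. *The preorder $\preceq_X$ has at most $2^{c(a)}$ equivalence classes. Every $F$ has a subset $F_0$ with $|F_0|\le s\,c(a)$ and $F\preceq_XF_0$.*
2. *If $F\preceq_XF'$ and $\mathrm{adom}(F)\cap(\mathrm{adom}(F'')\cup A)\subseteq X$, then $F\cup F''\preceq_AF'\cup F''$.*

*Proof.* (1) The equivalence class of $F$ is determined by the classes of its subsets of size at most $s$. Form $F_0$ by taking one subset from each class that occurs.

(2) Let $S\subseteq F\cup F''$ have at most $s$ facts. Map $S\cap F$ to $F'$ by a homomorphism fixing $X$, and map $S\setminus F$ identically. The two maps agree on their common elements, and both fix $A$. ∎

## 4. Classes that exclude a sibling tree

The implication (3) ⇒ (1) of Theorem 1.1 follows from Lemma 3.1 and the case $A=\emptyset$, $Q=q$ of the next statement.

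**Proposition 4.1.** *For all $h,N,a$ there is a $k$ with the following property. If $|A|\le a$ and $G(D)-A$ has no $T_{N,h}$ minor, then Prover forces with $k$ facts every $A$-goal $Q$ that is certain for $D$.*

We argue by induction on $h$, for all $N$ and $a$ simultaneously. If $h=0$ then $\mathrm{adom}(D)\subseteq A$, and Prover can ask all blocks.

For the rest of this section fix $h\ge1$, $N$, $a$ and a set $A$ with $|A|\le a$, and assume the proposition for $h-1$. "Bounded" means bounded in terms of the signature, $q$, $h$, $N$ and $a$. By (G1), the graphs with no $T_{N,h}$ minor have treewidth at most some $w$.

A set of facts is *$A$-connected* if it becomes a connected graph when we link facts that share an element outside $A$. An $A$-goal is *local* if every set satisfying it has an $A$-connected subset of at most $s$ facts that satisfies it. The main lemma confines a local goal to one side of a separator.

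**Lemma 4.2.** *There is a bounded number $m$ with the following property. Let $E$ be a database such that $G=G(E)-A$ has no $T_{N,h}$ minor. Let $Q$ be a local $A$-goal that is certain for $E$, and let $Z$ be a set of at most $2(w+1)$ vertices of $G$. Then Prover can force in $E$, with $m$ facts, a position $P^*$ for which there is a union $E^*$ of blocks of $E$, none of them represented in $P^*$, such that:*

- *$Q$ is certain for $P^*\cup E^*$;*
- *$E^*$ is empty, or some component of $G-Z$ meets every fact of $E^*$.*

We first derive the proposition from the lemma.

*Proof of Proposition 4.1.* Suppose first that $Q$ is local. Prover maintains a position $P$ with $|P|\le2m$, together with a union $E\supseteq P$ of blocks of $D|P$ for which $Q$ is certain. Initially $P=\emptyset$ and $E=D$. If $|E|\le2m$, she asks all remaining blocks of $E$ and wins.

Otherwise, apply (G3) twice to $G(E)-A$. This gives a set $Z$ of at most $2(w+1)$ vertices such that each component of $G(E)-A-Z$ meets at most half of the facts of $E$ and at most half of the facts of $P$. Prover runs Lemma 4.2 in $E$ and continues with
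$$E'=P^*\cup E^*,\qquad P'=P^*\cup(P\cap E^*).$$
Then $E'$ is a union of blocks of $D|P'$ containing $P'$, and $Q$ is certain for it. Moreover $|P'|\le m+|P|/2\le2m$ and $|E'|\le m+|E|/2<|E|$. So the process terminates, and it uses at most $3m$ facts.

Now let $Q$ be arbitrary, and suppose Prover holds a position $P\not\models Q$. Let $Q_P$ be the property of $F$ stating that $F\not\preceq_AP$. It is an $A$-goal by transitivity. It is certain for $D|P$, since every repair satisfies $Q$ and $P$ does not. It is also local: if a set has no homomorphism to $P$ fixing $A$, then one of its $A$-connected components has none.

By the first part, Prover can force $Q_P$ in $D|P$. She adds to $P$ a set of at most $s$ facts witnessing $Q_P$, and forgets the other new facts. The added set belongs to one of the at most $c(a)$ classes over $A$, and no subset of $P$ was in that class. Starting from $P=\emptyset$, she therefore reaches $Q$ after at most $c(a)$ repetitions. So $k=s\,c(a)+3m$ suffices. ∎

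It remains to prove Lemma 4.2. Call a set of vertices of a graph *heavy* if it induces a connected subgraph that has a $T_{4N,h-1}$ minor.

**Lemma 4.3.** *Let $K_1,\dots,K_N$ be disjoint heavy sets, with an edge between $K_j$ and $K_{j+1}$ for each $j<N$. If a vertex $z$ outside these sets has a neighbour in each of them, then the graph has a $T_{N,h}$ minor.*

*Proof.* In each $K_j$, mark the endpoints of one edge to $z$ and of the chosen edges to $K_{j-1}$ and $K_{j+1}$. It suffices to find in $K_j$ a minor model of $T_{N,h-1}$ whose root branch set contains these at most three marked vertices. If $h=1$, take $K_j$ itself.

Otherwise take a model of $T_{4N,h-1}$. As $K_j$ is connected, we may assume that its branch sets partition $K_j$. At most three of the $4N$ subtrees below the root contain a marked vertex. Merge these subtrees into the root branch set. At least $4N-3$ children of the root remain. They form at most four runs of consecutive siblings, so one run has length at least $N$. Each of its members is the root of a $T_{4N,h-2}$, which contains $T_{N,h-2}$ with the same root. ∎

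*Proof of Lemma 4.2.* For a set $U$ of vertices, let $E[U]$ be the union of the blocks of $E$ whose key meets $U$. Prover maintains a triple $(Y,U,P)$ such that:

- (a) $A\cup Z\subseteq Y$, and $U$ is a union of components of $G-Y$;
- (b) her position $P$ consists of one fact from each block whose key is contained in $Y$;
- (c) $Q$ is certain for $P\cup E[U]$.

The size of $P$ is bounded in terms of $|Y|$. Also, if $C$ is a component of $G-Y$, then $\mathrm{adom}(E[C])\subseteq C\cup Y$. In particular the databases $E[C]$ are pairwise disjoint.

Initially $Y=A\cup Z$, the set $U$ consists of all other vertices, and Prover asks the blocks required by (b). She then uses two operations.

**Extending.** Given $Y^+\subseteq U$, she moves $Y^+$ from $U$ to $Y$ and asks the blocks newly required by (b). These are exactly the blocks that leave $E[U]$, so the invariant is preserved.

**Pruning.** This operation shrinks $U$ without asking anything. The *profile* of a component $C$ of $U$ is the set of $\preceq_Y$-classes of the repairs of $E[C]$. Keep every component that meets $\mathrm{adom}(P)$. Among the other components, keep one for each profile that occurs. A fact meets at most one component. So, by Lemma 3.2(1), the number of components kept is bounded in terms of $|Y|$.

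To check (c), let $r$ be a repair of the pruned database $P\cup E[U]$, and let $C_1,\dots,C_p$ be the discarded components. Each $C_i$ has the profile of a kept component, so $E[C_i]$ has a repair $r_i\preceq_Yr$. The set $r\cup r_1\cup\dots\cup r_p$ is a repair of the unpruned database and hence satisfies $Q$. Each $r_i$ shares only elements of $Y$ with the rest of this set. Applying Lemma 3.2(2) $p$ times gives $r\cup r_1\cup\dots\cup r_p\preceq_Ar$. Thus $r\models Q$.

**Claim 4.4.** *From a triple $(Y_0,U_0,P_0)$, Prover can use these operations to reach a triple $(Y,U,P)$ in which $|Y|$ is bounded in terms of $|Y_0|$ and no heavy component of $U$ has a neighbour in $Y_0\setminus A$.*

*Proof of the claim.* A *chain* is a sequence $K_1,\dots,K_n$ of disjoint heavy subsets of the current $U$, each with a neighbour in $Y_0\setminus A$, in which consecutive sets are adjacent.

Every chain has length at most $N|Y_0|$. Otherwise some $z\in Y_0\setminus A$ is adjacent to $N$ of its sets. Merge each of these $N$ sets, except the last, with the sets lying between it and the next one. Lemma 4.3 then gives a $T_{N,h}$ minor in $G$.

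Let $n\ge1$ be the maximum length of a chain. Any two chains of length $n$ in the same component of $U$ share a vertex. Indeed, if they did not, take a shortest path between them in that component. It joins a set $K$ of the first chain to a set $K'$ of the second, and its interior avoids both chains. Add this interior to $K$. The first chain has a segment of at least $(n+1)/2$ sets ending at $K$, and the second has one starting at $K'$, after reversal if necessary. Together they form a chain of length at least $n+1$, a contradiction.

By (G2), each component of $U$ therefore contains a set of at most $w+1$ vertices that meets all its chains of length $n$. Prover prunes, and then extends by the union of these sets over the components kept. The new size of $Y$ is bounded in terms of the old one, and the maximum length of a chain decreases.

After at most $N|Y_0|$ such rounds there is no chain. This proves the claim, because a heavy component with a neighbour in $Y_0\setminus A$ would be a chain of length one. ◁

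Prover applies the claim $s$ times. She obtains bounded sets $A\cup Z=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_s$ and sets $U_0\supseteq U_1\supseteq\dots\supseteq U_s$. Let $P$ be her position at the end. Let $H$ be the union of the heavy components of $U_s$, and let $L=U_s\setminus H$.

A heavy component of $U_s$ lies, for each $1\le i\le s$, in a heavy component of $U_i$. All neighbours in $G$ of the latter are in $Y_i\setminus Y_{i-1}$. A path from $H$ to $Z$ thus has an inner vertex in each of these $s$ disjoint sets. Hence
$$\text{every path in } G \text{ from } H \text{ to } Z \text{ has more than } s \text{ edges.}\tag{$*$}$$

We next eliminate $L$. The set $X=Y_s\cup\mathrm{adom}(P)$ is bounded. The graph $G(E[L])-X$ is a subgraph of $G[L]$, so it has no $T_{4N,h-1}$ minor. By the induction hypothesis, Prover can force a summary $W$ of $E[L]$ over $X$ with boundedly many additional facts. Put $P^*=P\cup W$.

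Let $r$ be a repair of $E[L]$ with $r\preceq_XW$. For every repair $r'$ of $E[H]$, the set $P\cup r\cup r'$ satisfies $Q$ by (c). Lemma 3.2(2) gives $P\cup r\cup r'\preceq_AP^*\cup r'$. So $Q$ is certain for $P^*\cup E[H]$. If $H$ is empty, take $E^*=\emptyset$.

Otherwise, partition $H$ into $H_1,\dots,H_p$ according to the components of $G-Z$. We show that some $E[H_j]$ can serve as $E^*$. If not, choose for each $j$ a repair $r_j$ of $E[H_j]$ with $P^*\cup r_j\not\models Q$. The set $P^*\cup r_1\cup\dots\cup r_p$ satisfies $Q$. By locality, so does an $A$-connected subset $S$ of it with at most $s$ facts.

Any two elements of $S$ outside $A$ are at distance at most $s$ in $G$. A path between different sets $H_j$ passes through $Z$. So, by $(*)$, the set $S$ contains facts from at most one $r_j$. Then $S\subseteq P^*\cup r_j$ for some $j$, which contradicts the choice of $r_j$. ∎

## 5. Lower bounds

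Both lower bounds use the following notion, which plays the role of the obstruction sets of [FPSS25]. A family $\mathcal P$ of consistent subsets of $D$ is *$h$-extendable* if:

- it is nonempty and closed under subsets, and its members have at most $h$ facts;
- for each $P\in\mathcal P$ with $|P|<h$ and each block $B$, there is a $u\in B$ with $P\cup\{u\}\in\mathcal P$.

**Lemma 5.1.** *If $D$ has a $(k+1)$-extendable family with no member satisfying $q$, then $\mathrm{Cert}_k(q)$ rejects $D$.*

*Proof.* Otherwise, let $S$ be the first member of the family to enter $\Delta_k(q,D)$. Since $S\not\models q$, it enters through some block $B$. Choose $u\in B$ with $S\cup\{u\}$ in the family. Some subset of $S\cup\{u\}$ entered before $S$, and it is in the family too. ∎

The next lemma gains one fact by combining several databases. Delayer commits to a repair of one part only when all of Prover's facts lie in that part.

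**Lemma 5.2.** *Let $D$ be partitioned into unions of blocks $E_0,E_1,\dots,E_n$, and let $r_0$ be a repair of $E_0$. For $i\ge1$, let $\mathcal P_i$ be $h$-extendable in $E_i$. Let $\mathcal R_i$ be a set of repairs of $E_i$ such that each member of $\mathcal P_i$ is contained in a member of $\mathcal R_i$. Let $\mathcal P$ consist of the sets $P\subseteq D$ with at most $h+1$ facts such that:*

- *$P\cap E_0\subseteq r_0$, and for $i\ge1$ the set $P\cap E_i$ is contained in a member of $\mathcal R_i$;*
- *$P\cap E_i\in\mathcal P_i$ for all $i\ge1$ but at most one, called the exceptional index.*

*Then $\mathcal P$ is $(h+1)$-extendable.*

*Proof.* Only the extension property needs proof. Let $P\in\mathcal P$ with $|P|\le h$, and let $B\subseteq E_i$ be a block. If $i=0$, use $r_0$. If $P\cap E_i$ is in $\mathcal P_i$ and has fewer than $h$ facts, extend it within $\mathcal P_i$.

In the remaining cases, either $i$ is exceptional or $P\subseteq E_i$. So no other index is exceptional, and we extend $P$ using a member of $\mathcal R_i$ that contains $P\cap E_i$. ∎

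### 5.1. The case of $q_6$

We use the abbreviations
$$\mathit{par}(x,y)=\mathit{Par}_1(\underline x\,y)\wedge \mathit{Par}_2(\underline x\,y),\qquad \mathit{next}(x,y)=\mathit{Next}_1(\underline x\,y)\wedge \mathit{Next}_2(\underline x\,y).$$
The doubling will matter only in Section 7. Define
$$\begin{aligned}
q_6={}&\mathit{Pos}(\underline x)\wedge \mathit{par}(x,y)\wedge R(\underline x\,y)\wedge R(\underline y\,y)\wedge \mathit{par}(y,z)\\
\wedge{}&\mathit{Neg}(\underline{x'})\wedge \mathit{par}(x',y')\wedge R(\underline{x'}\,y')\wedge R(\underline{y'}\,y')\wedge \mathit{par}(y',z)\wedge \mathit{next}(y,y').
\end{aligned}$$

**Proposition 5.3.** *For every $k$ there is a database, with blocks of size at most two and with a subgraph of a sibling tree as Gaifman graph, for which $q_6$ is certain and which $\mathrm{Cert}_k(q_6)$ rejects.*

This gives (2) ⇒ (3) in Theorem 1.1. Since (1) ⇒ (2) is trivial, it completes the proof of that theorem.

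Consider an ordered tree in which each node other than the root is labelled *Pos* or *Neg*, and is declared *free* or *fixed*. Its database contains the following facts for each node $v$ with parent $p$:

- the label of $v$ and the two facts of $\mathit{par}(v,p)$;
- the two facts of $\mathit{next}(v,v')$, if $v$ has a next sibling $v'$;
- the *up fact* $R(\underline v\,p)$ and, if $v$ is free, the *down fact* $R(\underline v\,v)$.

A repair thus puts each non-root node *up* or *down*. Call a node *positive* if it has an up child labelled *Pos*, and *negative* if it has an up child labelled *Neg*. A repair satisfies $q_6$ exactly when some positive node that is down has a next sibling that is negative and down.

We define trees $\Theta_h$ by induction. Put $n=0$ if $h=0$, and $n=4(h+1)$ otherwise. The root of $\Theta_h$ has free children $v_0,\dots,v_{n+1}$, labelled *Pos* at even indices and *Neg* at odd indices.

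- The only child of $v_0$ is a fixed leaf labelled *Pos*.
- The only child of $v_{n+1}$ is a fixed leaf labelled *Neg*.
- Each of $v_1,\dots,v_n$ is the root of a copy of $\Theta_{h-1}$.

Let $D_h$ be the database of $\Theta_h$. Its Gaifman graph is a subgraph of $T_{4h+6,\,h+2}$.

**Claim 5.4.** *In every repair of $D_h$ that falsifies $q_6$, some child of the root is up.*

*Proof.* The node $v_0$ is positive and $v_{n+1}$ is negative. By induction, each of $v_1,\dots,v_n$ is positive or negative. Take the least $i\ge1$ such that $v_i$ is negative. Then $v_{i-1}$ is positive, so these two nodes are not both down. ∎

For a label $\lambda$, a *$\lambda$-repair* of $D_h$ is a repair that falsifies $q_6$ and in which exactly one child of the root is up, this child having label $\lambda$.

**Claim 5.5.** *The database $D_h$ has an $h$-extendable family each of whose members is contained both in a Pos-repair and in a Neg-repair.*

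*Proof.* For $h=0$ take $\{\emptyset\}$. The two repairs put exactly one of $v_0,v_1$ up.

For $h\ge1$, apply Lemma 5.2. Let $E_1,\dots,E_n$ be the copies of $D_{h-1}$, with the families given by induction. Let $E_0$ consist of the remaining facts, and let $r_0$ put every $v_i$ down. Let $\mathcal R_i$ be the set of Pos-repairs of $E_i$ if $i\le n/2$, and the set of its Neg-repairs otherwise.

Let $P$ belong to the resulting $h$-extendable family, and let $\lambda$ be a label. One of the two halves $\{1,\dots,n/2\}$ and $\{n/2+1,\dots,n\}$ contains no exceptional index. It has $h+1$ indices $j$ with $v_j$ labelled $\lambda$. Choose one such that the down fact of $v_j$ is not in $P$.

Extend $P\cap E_i$ to a Pos-repair for $1\le i\le j$, and to a Neg-repair for $j<i\le n$. For an exceptional $i$ this is possible by the choice of the half. For the other indices it is possible by induction. Put $v_j$ up and all other children of the root down.

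The resulting repair contains $P$. A solution of $q_6$ in which $y,y'$ are siblings inside a copy would lie in that copy, so there is none. Now let $v_i,v_{i+1}$ both be down. If $i+1<j$, then $v_{i+1}$ is not negative. If $i>j$, then $v_i$ is not positive. So we have a $\lambda$-repair. ∎

*Proof of Proposition 5.3.* Delete from $D_{k+1}$ the up facts of the children of the root. By Claim 5.4, $q_6$ is certain for the result.

A member of the family of Claim 5.5 contains no deleted fact, because it lies in both a Pos-repair and a Neg-repair. So the family remains $(k+1)$-extendable. None of its members satisfies $q_6$, and Lemma 5.1 applies. ∎

### 5.2. The case of $q_3$

We prove Theorem 1.2(2). View elements as propositional variables. Say that $R_1(\underline b\,v)$ *asserts* the literal $v$, and that $R_2(\underline b\,v)$ asserts $\neg v$. A set of facts satisfies $q_3$ exactly when it asserts two opposite literals.

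For literals $t_1,t_2,t_3$ on three distinct elements, called *terminals*, we define a database $\Phi_h(t_1,t_2,t_3)$. All its other elements are fresh.

The database $\Phi_0(t_1,t_2,t_3)$ uses fresh elements $b,e$. It consists of $R_1(\underline b\,e)$, $R_2(\underline b\,e)$, and the three facts with key $b$ that assert $t_1,t_2,t_3$.

The database $\Phi_{h+1}(t_1,t_2,t_3)$ uses fresh elements $x,y,z$ and is the union of six copies:
$$\begin{array}{lll}
\Phi_h(\neg x,y,t_1),&\Phi_h(\neg y,z,t_2),&\Phi_h(x,z,t_3),\\
\Phi_h(x,\neg y,t_1),&\Phi_h(y,\neg z,t_2),&\Phi_h(\neg x,\neg z,t_3).
\end{array}$$
Read the first two literals of each copy as a clause. The three columns then express $x=y$, $y=z$ and $x\ne z$.

The database $\Phi_h$ has $5\cdot6^h$ facts. By induction, it has a tree decomposition of width at most 5 whose root bag contains the terminals: attach the decompositions of the six copies below a bag consisting of the terminals and $x,y,z$.

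Every repair of $\Phi_h$ that falsifies $q_3$ asserts some $t_i$. For $h=0$, it would otherwise contain both facts mentioning $e$. In the inductive step, the literals it asserts on $x,y,z$ would otherwise be consistent and satisfy all six clauses, which is impossible.

A *$t_i$-repair* is a repair that falsifies $q_3$ and asserts no literal on a terminal other than $t_i$.

**Claim 5.6.** *The database $\Phi_h(t_1,t_2,t_3)$ has an $h$-extendable family each of whose members is contained in a $t_i$-repair for each $i\in\{1,2,3\}$.*

*Proof.* For $h=0$ take $\{\emptyset\}$. A $t_i$-repair consists of the fact asserting $t_i$ and the fact mentioning $e$ in the other block.

For the inductive step, apply Lemma 5.2 to the six copies, with $E_0=\emptyset$. For a copy whose first literal is $\ell$, the prescribed repairs are its $\ell$-repairs.

Let $P$ be in the resulting family, and fix $i$. Some assignment $\alpha$ to $x,y,z$ satisfies the two columns other than the $i$-th. The complementary assignment does too. We may therefore assume that $\alpha$ satisfies the first literal of the exceptional copy, if there is one. Select one literal in each copy:

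- in the exceptional copy, its first literal;
- in any other copy of column $i$, the literal $t_i$;
- in each remaining copy, one of its first two literals that is true under $\alpha$.

In each copy, extend its part of $P$ to an $\ell$-repair, where $\ell$ is the selected literal. On the terminals and on $x,y,z$, these repairs assert only $t_i$ and literals true under $\alpha$. The copies share no other elements. So their union is a $t_i$-repair containing $P$. ∎

*Proof of Theorem 1.2(2).* Delete from $\Phi_{k+1}(t_1,t_2,t_3)$ all facts asserting $t_1$, $t_2$ or $t_3$. No block becomes empty, since each keeps its fact mentioning a copy of $e$. The repairs of the result are repairs of $\Phi_{k+1}$ that assert no $t_i$, so $q_3$ is certain.

The members of the family of Claim 5.6 falsify $q_3$ and contain no deleted fact. Lemma 5.1 applies. ∎

## 6. Databases of bounded treewidth

We prove Theorem 1.2(1). By [Bod88], a graph of treewidth at most $w$ with $n\ge2$ vertices has a rooted binary tree decomposition of width at most $3w+2$ and height $O(\log n)$. The number of elements of a database is at most linear in its number of facts. Moreover, if $q$ is certain for $D$, then every summary of $D$ satisfies $q$. In view of Lemma 3.1, the following is enough.

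**Lemma 6.1.** *For each $b$ there is a $\kappa$ with the following property. Suppose a supergraph of $G(D)$ has a rooted binary tree decomposition of height at most $d$, with bags of size at most $b$ and root bag $X$. Then Prover forces a summary of $D$ over $X$ with $\kappa(d+1)$ facts.*

*Proof.* Let $\kappa$ be $s\,c(b)$ plus the maximum number of blocks whose keys can lie in a set of $b$ elements. We use induction on $d$. Prover first asks all blocks whose key is contained in $X$, and obtains a position $P$. If the root is a leaf, then $P$ is a repair and we are done.

Otherwise let $X_1,X_2$ be the bags of the children of the root, and let $V_1,V_2$ be the unions of the bags in their subtrees. For a missing child take both sets empty. Partition $D|P$ into the set $E_0\subseteq P$ of facts with all elements in $X$ and, for $i=1,2$, the set $E_i$ of facts with an element in $V_i\setminus X$.

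Each $E_i$ is a union of blocks of $D|P$, because a block that was not asked has a key element outside $X$. The facts of $E_i$ lie in bags of the $i$-th subtree. Finally, any element of $E_i$ that belongs to $X$ or occurs in another part is in $X_i$.

For $i=1$ and then $i=2$, Prover forces a summary $W_i$ of $E_i$ over $X_i$, using $\kappa d$ additional facts. She then reduces it to at most $s\,c(b)$ facts by Lemma 3.2(1). She never holds more than $\kappa(d+1)$ facts.

Let $r_i\preceq_{X_i}W_i$ be a repair of $E_i$. Two applications of Lemma 3.2(2) give
$$E_0\cup r_1\cup r_2\ \preceq_X\ E_0\cup W_1\cup W_2.$$
The left side is a repair of $D$, and the right side is contained in Prover's position. ∎

## 7. Fixpoint definability

We prove Theorem 1.3. Its negative part is Proposition 5.3. For the positive part we use two known results. On structures of treewidth at most a fixed constant, every monadic second-order (MSO) sentence can be evaluated in LogSpace [EJT10], and is equivalent to a sentence of least fixpoint logic [GM99].

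It therefore suffices to define in first-order logic, from an arbitrary database $D$, a structure of bounded treewidth on which the certainty of $q_6$ is an MSO property.

*Proof of Theorem 1.3.* Write $p(v)=u$ if the $\mathit{Par}_1$-block and the $\mathit{Par}_2$-block of key $v$ are the singletons $\{\mathit{Par}_1(\underline v\,u)\}$ and $\{\mathit{Par}_2(\underline v\,u)\}$. In that case $\mathit{par}(v,u)$ holds in every repair.

If $p(v)$ is undefined, then one of the two blocks is missing, or we can choose facts with different values from them. Either way, $\mathit{par}(v,u)$ can be made false for all $u$. The same holds for $\mathit{next}$, which yields a partial function $f$. These choices can only remove solutions of $q_6$, so we may assume that a falsifying repair makes them.

The query uses $\mathit{next}$ only between elements with a common parent. We therefore restrict $f$ to those $v$ for which $p(v)$ and $p(f(v))$ are defined and equal.

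The *mode* of a fact $R(\underline v\,u)$ is the pair of truth values of "$u=p(v)$" and "$u=v$". A mode is *available* at $v$ if some $R$-fact with key $v$ has it. If there is no such fact, only (false, false) is available.

Let $S(D)$ be the structure on $\mathrm{adom}(D)$ consisting of the graphs of $p$ and $f$, the predicates *Pos* and *Neg*, and four unary predicates for the available modes. It is first-order definable in $D$. The query $q_6$ is not certain exactly when there are sets *Up* and *Down* such that:

- for every $v$, the pair $(v\in\mathit{Up},\ v\in\mathit{Down})$ is available at $v$;
- there are no $x\in\mathit{Pos}\cap\mathit{Up}$ and $x'\in\mathit{Neg}\cap\mathit{Up}$ with $p(x),p(x')\in\mathit{Down}$ and $f(p(x))=p(x')$.

This is an MSO property of $S(D)$.

It remains to bound the treewidth of $S(D)$. The graph of a partial function has at most one cycle per component, hence treewidth at most 2. Suppose first that $p$ has no cycles or fixed points. For each $u$, consider the $f$-edges inside $p^{-1}(u)$ together with the edges from $p^{-1}(u)$ to $u$. They form a graph of treewidth at most 3. The Gaifman graph of $S(D)$ is obtained by gluing these graphs at single vertices along a forest, so it too has treewidth at most 3.

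In general, each component of $S(D)$ is a component of the graph of $p$, and so contains at most one cycle of $p$. Deleting one vertex of that cycle leaves a subgraph of a graph of the previous kind. Hence $S(D)$ has treewidth at most 4. ∎

## 8. Conclusion

Among minor-closed classes, the fixpoint algorithm solves every conjunctive query precisely on those that exclude a sibling tree. On bounded treewidth a logarithmic parameter is sufficient and can be necessary. The same obstruction separates the algorithm from fixpoint logic.

We have not tried to optimise the value of $k$ in Proposition 4.1, and the bound given by our proof grows very quickly with the excluded tree. We also leave open which individual queries are solved on every class of bounded treewidth. This boundary differs from that of tractability: the self-join-free queries $q_3$ and $q_5$ of [FPSS25] both have a coNP-complete certainty problem, and only $q_5$ has this property.
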